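# Optimal Convergence Rates for Parity-Game Abstractions of Lipschitz Systems at Almost Every Level of Nondegenerate Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study almost-sure control of discrete-time nonlinear stochastic systems against parity specifications. Majumdar, Mallik, Schmuck and Soudjani abstract such a system into a finite 2½-player game and prove that the game under-approximates the winning region. Their theorem does not say how much is lost.

We determine the loss for systems on a $d$-dimensional cube with finitely many inputs and piecewise Lipschitz dynamics. The noise enters affinely, is nondegenerate, and has a positive density on a bounded convex set. The benchmark is the set of states from which some finite-memory policy wins almost surely.

At every noise level, some finite Borel partition makes the game exact. At Lebesgue-almost every level, a uniform grid of width $h$ misses volume $O(h)$. If moreover $d\ge2$ and the pieces have regular boundaries, an adaptive algorithm with $N$ cells misses volume $O(N^{-1/(d-1)})$. For $d\ge2$ both exponents are optimal. The second is optimal among box partitions, and among sound deterministic methods that know the dynamics through $N$ evaluations and a Lipschitz bound.

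At the same noise levels, maximizing the probability of reaching the winning cells of any sufficiently fine grid gives exactly the optimal satisfaction probability over stationary policies. The constants depend on the system and the noise level, and exceptional levels do occur.

## 1. Introduction

Controlled Markov processes (CMPs) with continuous states are a standard model of feedback control under random disturbances. For an $\omega$-regular specification, Majumdar et al. (2021) synthesize a policy in two steps. Step **(I)** finds states from which the specification can be enforced with probability one. Step **(II)** maximizes the probability of reaching these states.

Their main theorem concerns step (I). It builds a 2½-player parity game from a finite partition of the state space, and shows that every winning cell of the game consists of winning states of the system.

This guarantee is one-sided, and the empty set meets it. It does not say whether the game can find all winning states, how many cells a given accuracy requires, or whether the two steps reach the optimal probability. In the experiments of that paper, the gap between inner and outer approximations on the finest grids roughly halves with the grid width, but no such bound is proved. Adaptive partitions and the exact optimal probability are left for future work.

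We answer these questions for piecewise Lipschitz systems with nondegenerate bounded noise (Assumption 2.1) and arbitrary parity specifications. Let $W^{\max}$ be the set of states that some finite-memory policy wins almost surely. Our contributions are as follows.

1. **A converse.** At every noise level, the game on some finite Borel partition has winning region exactly $W^{\max}$. This is an existence result.
2. **A rate.** At almost every noise level, the game on a grid of width $h$ misses only volume $O(h)$ of $W^{\max}$. A fixpoint computation with polynomially many steps achieves this.
3. **Fewer cells.** At the same levels, for $d\ge2$ and regular pieces, an adaptive algorithm reaches error $\varepsilon$ with $O(\varepsilon^{-(d-1)})$ cells. We prove matching lower bounds and show that uniform grids can need $\Omega(\varepsilon^{-d})$ cells.
4. **The exact probability.** At the same levels, on every sufficiently fine grid, the lower bound from steps (I) and (II) equals the optimal probability over stationary policies.

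The difficulty is that winning is not monotone in the noise level. More noise makes it harder to stay in a set and easier to reach one. We therefore use two radii: an outer one for the successors that must be tolerated, and an inner one for the successors that are relied on for progress.

The winning region is monotone in each radius separately, but it can jump along the whole diagonal on which the actual systems lie (Example 6.3). Our key lemma shows that the inner radius can always be *decreased* slightly at no loss. It can thus be frozen at a rational value, which leaves only countably many monotone functions of the outer radius. Their derivatives bound both the error and the number of cells that need refinement.

**Related Work.** The closest results are the soundness theorems of Majumdar et al. (2020) for Büchi conditions and of Majumdar et al. (2021) for parity conditions. We use the game of the latter paper unchanged. Svoreňová et al. (2017) and Dutreix et al. (2022) refine abstractions of stochastic systems adaptively, without a convergence guarantee. Meng and Liu (2023) prove robust completeness, which compares an abstraction with a perturbed system. Gracia and Lahijanian (2026) prove asymptotic optimality for finite-horizon specifications.

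Asadi et al. (2025) and Bahmani et al. (2026) analyze $\omega$-regular objectives on a given finite uncertain model. Abate et al. (2026) give complete supermartingale certificates for Markov chains on general state spaces. We know of no published convergence rate for almost-sure parity winning regions of continuous-state systems.

Several of our tools are borrowed.

- Enclosing an abstraction between two perturbed systems is the idea behind robust completeness (Liu, 2017).
- Discarding exceptional values of a monotone range parameter is familiar from the theory of control sets (Colonius and Kliemann, 2000). Lamb et al. (2015) study the related discontinuities under bounded noise.
- The predecessor operators come from de Alfaro and Henzinger (2000) and Majumdar et al. (2020). Treating one even priority at a time is standard for finite Markov decision processes (see Baier and Katoen, 2008).
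- Lemma 5.2 is in the spirit of Doeblin's theory of Markov chains (Doob, 1953).
- Splitting the cells between an under- and an over-approximation is three-valued refinement (de Alfaro and Roy, 2007).

## 2. Stochastic Nonlinear Systems

### 2.1. Preliminaries

We write $\lambda$ for Lebesgue measure and $\|\cdot\|$ for the maximum norm. A subset of $\mathbb R^d$ is called measurable if it is Lebesgue measurable. We use three classical facts.

- *Lebesgue's theorem:* a monotone real function is differentiable almost everywhere.
- *Lévy's zero–one law:* for an event $A$ in the $\sigma$-algebra generated by a filtration $(\mathcal F_k)$, we have $P(A\mid\mathcal F_k)\to\mathbf 1_A$ almost surely.
- *The conditional Borel–Cantelli lemma:* if $A_k\in\mathcal F_{k+1}$, then almost surely on $\{\sum_kP(A_k\mid\mathcal F_k)=\infty\}$ infinitely many $A_k$ occur.

### 2.2. Controlled Markov Processes

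The state space is $\mathcal S=[0,1)^d$ and the input space $\mathcal U$ is finite. For a *noise level* $\sigma\in(0,\bar\sigma)$, the CMP $\mathfrak S_\sigma$ evolves by
$$s^{k+1}=f(s^k,u^k)+\sigma\,G(s^k,u^k)\,\varsigma^k .$$
Its transition kernel is $T_\sigma(\cdot\mid s,u)$. The following assumption is in force throughout.

**Assumption 2.1.**

1. $\mathcal S$ is partitioned into $p$ nonempty Borel *pieces*, on each of which $f(\cdot,u)$ and $G(\cdot,u)$ are Lipschitz. The $d\times d$ matrices $G(s,u)$ have uniformly bounded inverses.
2. The $\varsigma^k$ are i.i.d. Their density is positive almost everywhere on a bounded open convex set $D\ni0$, and zero elsewhere.
3. $f(s,u)+\sigma G(s,u)D\subseteq\mathcal S$ for all $s$, $u$ and $\sigma\in(0,\bar\sigma)$.

The pieces are *regular* if only $O(2^{k(d-1)})$ of the half-open dyadic cubes of side $2^{-k}$ meet more than one piece. Finite unions of polytopes are regular. We need regularity only to count the cells of adaptive partitions.

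Define
$$R_r(s,u)=\begin{cases}\emptyset,&r\le0,\\ f(s,u)+rG(s,u)D,&0<r<\bar\sigma,\\ \mathcal S,&r\ge\bar\sigma.\end{cases}$$
There are constants $\gamma,L>0$ with the following properties.

**(R1)** The set $R_r(s,u)$ increases with $r$. For $0<r<\bar\sigma$ it equals $\bigcup_{a<r}R_a(s,u)$ and has volume at least $\gamma r^d$.

**(R2)** If $s,s'$ lie in the same piece, then $R_r(s,u)\subseteq R_{r+L\|s-s'\|}(s',u)$ for all real $r$.

**(R3)** The measure $T_\sigma(\cdot\mid s,u)$ is concentrated on $R_\sigma(s,u)$. For each $\sigma$ and $\eta>0$ there is $\epsilon>0$ such that, for all $s,u$ and all measurable $A\subseteq R_\sigma(s,u)$,
$$\lambda(A)\ge\eta\ \Rightarrow\ T_\sigma(A\mid s,u)\ge\epsilon,\qquad \lambda(A)\le\epsilon\ \Rightarrow\ T_\sigma(A\mid s,u)\le\eta .$$

Indeed, $|\det G|$ is bounded above and away from zero. This gives (R1), since $D$ is open, convex and contains $0$. It also gives (R3), since the noise law and Lebesgue measure on $D$ are mutually absolutely continuous.

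For (R2), only $0<r<\bar\sigma$ needs an argument. If $y=f(s,u)+rG(s,u)x$ with $x\in D$, then
$$G(s',u)^{-1}\big(y-f(s',u)\big)=rx+e,$$
where $\|e\|$ is at most a constant times $\|s-s'\|$. Hence $e\in L\|s-s'\|D$ for a suitable $L$, and convexity gives (R2).

A *finite-memory policy* $\rho$ has a finite set of memory values and an initial value $m^0$. At time $k$ it draws $(u^k,m^{k+1})$ from a distribution that depends universally measurably on $(s^k,m^k)$. A *stationary policy* is the special case $u^k=\rho(s^k)$. We write $P_s^\rho$ for the law of the path from $s$.

### 2.3. Parity Specifications

Each piece has a priority in $\{1,\dots,\ell\}$, where $\ell$ is even. Let $c(s)$ be the priority of $s$, and put $B_j=\{c=j\}$ and $B_{\le j}=\{c\le j\}$. A path satisfies $\mathit{Parity}$ if the largest priority occurring infinitely often is even.

Because $f$ may jump between pieces, the model includes sinks and products with automata. A sink is a piece that the dynamics maps into itself. For a product with a deterministic parity automaton that reads the current piece, place one rescaled copy of the state space in the cube for each automaton state.

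## 3. Problem Definition

**Definition 3.1.** The winning region of a policy, the maximal winning region, and the optimal probability are
$$\mathsf{WinDom}_\sigma(\rho)=\{s: P_s^\rho(\mathit{Parity})=1\},$$
$$W^{\max}_\sigma=\bigcup_{\rho\text{ finite-memory}}\mathsf{WinDom}_\sigma(\rho),\qquad \mathsf{Val}_\sigma(s)=\sup_{\rho\text{ stationary}}P_s^\rho(\mathit{Parity}).$$

We will see that $W_\sigma^{\max}$ is Borel. The *error* of a measurable set $A\subseteq W^{\max}_\sigma$ is
$$\mathrm{err}_\sigma(A)=\lambda(W^{\max}_\sigma\setminus A).$$

Majumdar et al. (2021) measure the error against $\{\mathsf{Val}_\sigma=1\}$. That set can contain a positive volume of states that no policy wins almost surely (Example 6.3). No controller can remove this part of the error, so we leave it out.

**Problem 1.** Given a budget of $N$ cells, find a finite game abstraction whose winning region has small error, and determine the best possible dependence of the error on $N$.

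## 4. Abstraction-Based Policy Synthesis

### 4.1. Preliminaries: The 2½-Player Parity Game

Let $\Xi$ be a finite Borel partition of $\mathcal S$ that refines the pieces. Its elements are called *cells*. Two maps $\overline F,\underline F:\Xi\times\mathcal U\to2^\Xi$ are *valid* if
$$\overline F(v,u)\supseteq\{w:\sup_{s\in v}T_\sigma(w\mid s,u)>0\},\qquad \underline F(v,u)\subseteq\{w:\inf_{s\in v}T_\sigma(w\mid s,u)>0\}.$$
They are *tight* if both inclusions are equalities.

In cell $v$, Player 0 chooses an input $u$. Player 1 then chooses a nonempty set of cells that consists of $\underline F(v,u)$ and at most one further element of $\overline F(v,u)$. The next cell is drawn uniformly from this set. Let $\mathsf{Win}(\Xi)$ be the union of the cells from which Player 0 can enforce $\mathit{Parity}$ almost surely.

The theorem that we strengthen is the following.

**Theorem 4.1** (Majumdar et al., 2021, Thm. 4.7). *For valid $\overline F,\underline F$, a deterministic memoryless strategy that wins the game almost surely from a cell, used as a policy, wins almost surely from every state of that cell. In particular, $\mathsf{Win}(\Xi)\subseteq W^{\max}_\sigma$.*

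### 4.2. Abstraction: Dyadic Partitions

A *dyadic cell of width* $|v|=2^{-k}$ is a nonempty intersection of a piece with a half-open dyadic cube of side $2^{-k}$. The width is part of the data of the cell, and each cell has a fixed sample point $s_v\in v$.

*Splitting* a cell replaces it by the at most $2^d$ cells of half its width that it contains. A *dyadic partition* is obtained from the pieces by finitely many splits. The *grid* $\Xi_h$ consists of all cells of width $h$.

On dyadic partitions we use
$$\begin{aligned}\overline F(v,u)&=\{w:\lambda(w\cap R_{\sigma+2L|v|}(s_v,u))>0\},\\ \underline F(v,u)&=\{w:\lambda(w\cap R_{\sigma-2L|v|}(s_v,u))>0\}.\end{aligned}\tag{1}$$
By (R2), for every $s\in v$ the set $R_\sigma(s,u)$ lies between the two sets $R_{\sigma\pm2L|v|}(s_v,u)$. So these maps are valid by (R3). Our upper bounds also hold for any valid pair with smaller $\overline F$ and larger $\underline F$, because such a change preserves the hypotheses of Lemma 5.4.

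### 4.3. Abstract Controller Synthesis

We define one fixpoint that applies both to the system and to its abstractions.

A *support model* $M$ assigns to each $(s,u)$ an *inner set* $I(s,u)\subseteq\mathcal S$ and an *outer set* $O(s,u)\subseteq\mathcal S$. Both assignments have Borel graphs, and we do not require $I\subseteq O$. For measurable $X,Y$, let
$$\begin{aligned}\mathit{Cpre}(Y)&=\{s:\exists u.\ \lambda(O(s,u)\setminus Y)=0\},\\ \mathit{Apre}(Y,X)&=\{s:\exists u.\ \lambda(O(s,u)\setminus Y)=0\ \text{ and }\ \lambda(I(s,u)\cap X)>0\}.\end{aligned}$$
These sets are Borel by Fubini's theorem. Put $W_0(M)=\emptyset$ and, for $j=2,4,\dots,\ell$,
$$\begin{aligned}H_j(Y,X)&=W_{j-2}(M)\cup\big(B_j\cap\mathit{Cpre}(Y)\big)\cup\big(B_{\le j}\cap\mathit{Apre}(Y,X)\big),\\ W_j(M)&=\nu Y.\,\mu X.\,H_j(Y,X).\end{aligned}\tag{2}$$

The measurable sets do not form a complete lattice, so we spell out the meaning of (2). The *approximants for $Y$* are $X_0=\emptyset$ and $X_{n+1}=H_j(Y,X_n)$. Let $\Gamma_j(Y)=\bigcup_nX_n$. Since $\mathit{Apre}(Y,\cdot)$ commutes with increasing countable unions, $\Gamma_j(Y)=H_j(Y,\Gamma_j(Y))$. The map $\Gamma_j$ is monotone and ignores null changes of $Y$.

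Call $Y$ *self-sustaining* if $Y\subseteq\Gamma_j(Y)$. Countable unions preserve this property, so some self-sustaining set $Y_0$ has maximal volume. Every self-sustaining $Y$ lies in $Y_0$ up to a null set, and hence $Y\subseteq\Gamma_j(Y)\subseteq\Gamma_j(Y_0)$. Also, $\Gamma_j$ maps self-sustaining sets to self-sustaining sets. Therefore $W_j(M):=\Gamma_j(Y_0)$ is the largest self-sustaining set, and it is a fixed point of $\Gamma_j$. It is Borel and contains $W_{j-2}(M)$.

We use three families of support models. In the table, $v$ is the cell of the dyadic partition $\Xi$ that contains $s$.

| Model | $I(s,u)$ | $O(s,u)$ |
|---|---|---|
| concrete, $M(a,b)$ | $R_a(s,u)$ | $R_b(s,u)$ |
| pessimistic, $M^-(\Xi,a)$ | $R_{a-2L\lvert v\rvert}(s_v,u)$ | $R_{\sigma+2L\lvert v\rvert}(s_v,u)$ |
| optimistic, $M^+(\Xi,a)$ | $R_{a+2L\lvert v\rvert}(s_v,u)$ | $R_{\sigma-2L\lvert v\rvert}(s_v,u)$ |

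We abbreviate
$$W_j(a,b)=W_j(M(a,b)),\qquad \widehat W(\Xi)=W_\ell(M^-(\Xi,\sigma)).$$

For $M^\pm$, all values of $H_j$ are unions of cells. On $n$ cells, (2) is therefore an ordinary finite fixpoint computation with $O(\ell n^2)$ predecessor operations. The set $\widehat W(\Xi)$ depends only on the priorities and the maps in (1).

### 4.4. Partition Refinement

It is natural to split the cells on which the pessimistic and optimistic models disagree. With $a=\sigma$, however, they may disagree forever on a set of positive volume (Example 6.3). We therefore use inner radii slightly below $\sigma$. Since we do not know how close to $\sigma$ is close enough, we share the budget among several values.

**Algorithm 1.** The input is a noise level $\sigma$ and a budget $N\ge2p$.

1. For $i=1,\dots,\lfloor\log_2(N/p)\rfloor$, put $a_i=(1-2^{-i})\sigma$ and perform the following *run*, starting with the partition $\Xi$ into pieces.
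   - Call a cell *undecided* if it lies in $W_j(M^+(\Xi,a_i))\setminus W_j(M^-(\Xi,a_i))$ for some $j$.
   - Stop if no cell is undecided. Also stop if splitting all undecided cells would bring the number of cells created in this run, including the pieces, above $2^{-i}N$.
   - Otherwise split all undecided cells and repeat.
2. Let $\Xi^{(N)}$ be the partition obtained by performing every split made in at least one run. Return $\Xi^{(N)}$ and $\widehat W(\Xi^{(N)})$.

The algorithm creates at most $N$ cells and evaluates the dynamics only at their sample points. For fixed $d$, its number of operations is polynomial in $N$, $\ell$ and $|\mathcal U|$. Here we count splitting a cell, choosing a sample point, and testing an intersection for positive volume as single operations.

We can now state the main theorem, which is proved in Sec. 5.

**Theorem 4.2.** *Let Assumption 2.1 hold. For every $\sigma\in(0,\bar\sigma)$:*

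**(a)** *There is a finite Borel partition $\Xi$ whose game, with tight $\overline F,\underline F$, satisfies $\mathsf{Win}(\Xi)=W^{\max}_\sigma$. A single stationary policy wins almost surely from all of $W^{\max}_\sigma$.*

**(b)** *Every dyadic partition satisfies $\widehat W(\Xi)\subseteq\mathsf{Win}(\Xi)\subseteq W^{\max}_\sigma$.*

*For Lebesgue-almost every $\sigma\in(0,\bar\sigma)$ there is a constant $C$, depending on the system, the specification and $\sigma$, such that:*

**(c)** *Every grid satisfies $\mathrm{err}_\sigma(\widehat W(\Xi_h))\le Ch$.*

**(d)** *If the pieces are regular, then for every $N\ge2p$,*
$$\mathrm{err}_\sigma\big(\widehat W(\Xi^{(N)})\big)\le\begin{cases}C\,N^{-1/(d-1)},&d\ge2,\\ C\,2^{-N/C},&d=1.\end{cases}$$

By (b), the same error bounds hold for the winning region of the game. Theorem 6.1 shows that the exponents are optimal for $d\ge2$.

Once the error in step (I) is below a fixed threshold, it costs nothing in step (II).

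**Corollary 4.3.** *Under Assumption 2.1, if $A\subseteq W^{\max}_\sigma$ is Borel and $\mathrm{err}_\sigma(A)<\gamma\sigma^d$, then*
$$\mathsf{Val}_\sigma(s)=\sup_{\rho\ \mathrm{stationary}}P_s^\rho(\lozenge A)\qquad\text{for every }s\in\mathcal S,$$
*where $\lozenge A$ is the event of visiting $A$. In particular, for almost every $\sigma$ this holds with $A=\widehat W(\Xi_h)$ and with $A=\mathsf{Win}(\Xi_h)$ for all sufficiently small $h$.*

## 5. Proof of Theorem 4.2

**Proof outline.** We first prove a comparison principle for support models (**Step 1**). We then show that the fixpoint contains every state won by a finite-memory policy (**Step 2**), and that its inner radius can be decreased at no loss (**Step 3**). Turning fixpoints into strategies gives (a) and (b) (**Step 4**). Freezing the inner radius gives (c) (**Step 5**). Applying the comparison principle on the undecided cells alone gives (d) (**Step 6**).

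**Step 1: Comparison of support models.** Write $M\le M'$ *at* $s$ if $I(s,u)\subseteq I'(s,u)$ and $O(s,u)\supseteq O'(s,u)$ for all $u$. Primes refer to the model $M'$.

**Lemma 5.1.** *If $M\le M'$ at every state of $\bigcup_j\big(W_j(M)\setminus W_j(M')\big)$, then $W_j(M)\subseteq W_j(M')$ for all $j$. In particular, this holds if $M\le M'$ everywhere.*

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Put $Y=W_j(M)\cup W_j(M')$. By monotonicity, $W_j(M')\subseteq\Gamma'_j(Y)$.

Let $X_n$ be the approximants for $W_j(M)$ in $M$. We show $X_n\subseteq\Gamma_j'(Y)$ by induction on $n$. Let $s\in X_{n+1}$. If $s\in W_j(M')$, we are done.

Otherwise $M\le M'$ at $s$. Also $s\notin W_{j-2}(M)$, because $W_{j-2}(M)\subseteq W_{j-2}(M')\subseteq W_j(M')$. So some input puts $s$ into the second or third term of $H_j(W_j(M),X_n)$. The same input puts $s$ into $H'_j(Y,\Gamma'_j(Y))=\Gamma'_j(Y)$.

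Thus $Y$ is self-sustaining in $M'$, and $Y\subseteq W_j(M')$. ∎

By (R2), at every state of a dyadic cell of width $t$,
$$M(a-3Lt,\sigma+3Lt)\le M^-(\Xi,a)\le M(a,\sigma)\le M^+(\Xi,a)\le M(a+3Lt,\sigma-3Lt).\tag{3}$$

If $v'$ arises from splitting a cell $v$ of width $t$, then (R2) gives, for every $r$,
$$R_{r-2Lt}(s_v,u)\subseteq R_{r-Lt}(s_{v'},u),\qquad R_{r+Lt}(s_{v'},u)\subseteq R_{r+2Lt}(s_v,u).$$
Since $Lt=2L|v'|$, it follows that whenever $\Xi'$ is obtained from $\Xi$ by splits,
$$M^-(\Xi,a)\le M^-(\Xi',a)\quad\text{and}\quad M^+(\Xi',a)\le M^+(\Xi,a)\quad\text{everywhere}.\tag{4}$$

**Step 2: From policies to the fixpoint.**

**Lemma 5.2.** *Let $\rho$ be a finite-memory policy. Then $\mathsf{WinDom}_\sigma(\rho)\subseteq W_\ell(\sigma,\sigma)$. Moreover, from any initial state, almost every path that satisfies $\mathit{Parity}$ visits $W_\ell(\sigma,\sigma)$.*

*Proof.* The pairs $z^k=(s^k,m^k)$ form a Markov chain, with natural filtration $(\mathcal F_k)$. For even $j$, let $\Phi_j$ be the event that $\mathit{Parity}$ holds and no priority exceeds $j$. Put $\phi_j(z)=P_z(\Phi_j)$ and $E_j=\{\phi_j=1\}$. Every suffix of a path in $\Phi_j$ is in $\Phi_j$, so the chain almost surely never leaves $E_j$.

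*Claim: almost every path with a suffix in $\Phi_j$ visits $E_j$.*

Let $A_n$ be the event that the suffix from time $n$ is in $\Phi_j$. For $k\ge n$,
$$\phi_j(z^k)=P(A_k\mid\mathcal F_k)\ge P(A_n\mid\mathcal F_k).$$
By Lévy's law, $\phi_j(z^k)\to1$ almost surely on $\bigcup_nA_n$.

The sets $Z_\eta=\{1-\eta<\phi_j<1\}$ decrease to the empty set as $\eta\downarrow0$. The memory is finite, so the volumes of their projections to $\mathcal S$ tend to zero. By (R3), for some $\eta>0$ the probability of being in $Z_\eta$ after one step is at most $1/2$ from every $z$. Hence the chain is almost surely outside $Z_\eta$ infinitely often. Together with $\phi_j(z^k)\to1$, this proves the claim.

Let $Y_j$ be the projection of $E_j$ to $\mathcal S$. It is a finite union of universally measurable sets, and $Y_j\subseteq B_{\le j}$. We prove $Y_j\subseteq W_j(\sigma,\sigma)$ by induction on $j$, starting from $Y_0=\emptyset$.

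A path in $\Phi_j$ that avoids $B_j$ has a suffix in $\Phi_{j-2}$. By the claim and the induction hypothesis, from every $z\in E_j$ the state almost surely visits
$$K=B_j\cup W_{j-2}(\sigma,\sigma).$$
Moreover, if an input $u$ has positive probability at $(s,m)\in E_j$, then $T_\sigma(Y_j\mid s,u)=1$. By (R3),
$$\lambda(R_\sigma(s,u)\setminus Y_j)=0.\tag{5}$$

Let $X_n$ be the approximants for $Y_j$ in $M(\sigma,\sigma)$. We show that if $(s,m)\in E_j$ and the state is in $K$ at time $n$ with positive probability, then $s\in X_{n+1}$. For $n=0$ this follows from (5). For $n>0$, the statement for $n-1$ shows that the next state lies in $X_n$ with positive probability. So some input $u$ of positive probability has $\lambda(R_\sigma(s,u)\cap X_n)>0$. With (5), this gives $s\in B_{\le j}\cap\mathit{Apre}(Y_j,X_n)\subseteq X_{n+1}$.

Thus $Y_j$ is self-sustaining, and $Y_j\subseteq W_j(\sigma,\sigma)$. Since $\Phi_\ell=\mathit{Parity}$, both assertions follow by taking $j=\ell$. ∎

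**Step 3: Decreasing the inner radius.** The next lemma says that a thin enough rim of the noise support is never needed for progress. It holds at every noise level.

**Lemma 5.3.** *For every $\sigma\in(0,\bar\sigma)$ there is $a_*\in(0,\sigma)$ such that*
$$W_j(a,\sigma)=W_j(\sigma,\sigma)\qquad\text{for all }j\text{ and all }a\in[a_*,\sigma].$$
*For each such $a$, the approximants for $W_j(a,\sigma)$ in $M(a,\sigma)$ reach that set after finitely many steps.*

*Proof.* We use induction on $j$. Suppose the equality holds for $j-2$ and all $a\in[\alpha,\sigma]$, where $0<\alpha<\sigma$. For $j=2$, take $\alpha=\sigma/2$. Put $Y=W_j(\sigma,\sigma)$. For $a\in[\alpha,\sigma]$, let $X_n^a$ be the approximants for $Y$ in $M(a,\sigma)$. They increase with $n$ and with $a$, and they lie in $Y$.

We first show that
$$\lambda(Y\setminus X_n^a)<\gamma\alpha^d\quad\Longrightarrow\quad X_{n+1}^a=Y.\tag{6}$$
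The states of $W_{j-2}(\sigma,\sigma)=W_{j-2}(a,\sigma)$ lie in $X_{n+1}^a$ by definition. Every other $s\in Y$ lies in $B_{\le j}$ and has an input $u$ with $\lambda(R_\sigma(s,u)\setminus Y)=0$. The set $R_a(s,u)$ then lies in $Y$ up to a null set, and its volume is at least $\gamma\alpha^d$. It must therefore meet $X_n^a$ in positive volume. So $s\in X_{n+1}^a$, which proves (6).

Next, $\bigcup_{a<\sigma}X_n^a=X_n^\sigma$ for every $n$. This is clear for $n=0$. If it holds for $n$, then by (R1) the sets $R_a(s,u)\cap X_n^a$ increase to $R_\sigma(s,u)\cap X_n^\sigma$ as $a\uparrow\sigma$. If the limit has positive volume, so does one of these sets. This gives the statement for $n+1$.

Consequently, for any sequence $\alpha_n\uparrow\sigma$ in $[\alpha,\sigma)$, the sets $X_n^{\alpha_n}$ increase to $Y$. So the hypothesis of (6) holds for some $n$ and some $a<\sigma$, and then also for all larger $a\le\sigma$. For these $a$ we get $X^a_{n+1}=Y$. Hence $Y$ is self-sustaining in $M(a,\sigma)$, and $Y\subseteq W_j(a,\sigma)$. Lemma 5.1 gives the reverse inclusion. ∎

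**Step 4: From the fixpoint to strategies.**

**Lemma 5.4.** *Let $\overline F,\underline F$ be valid for a finite partition $\Xi$, and let $V\subseteq\Xi$. Suppose each $v\in V$ has an input $u_v$, an even number $j_v\ge c(v)$ and a number $n_v\in\mathbb N$ such that:*

1. *every $w\in\overline F(v,u_v)$ belongs to $V$ and has $j_w\le j_v$;*
2. *either $c(v)=j_v$, or some $w\in\underline F(v,u_v)$ has $(j_w,n_w)<(j_v,n_v)$ lexicographically.*

*Then, from every cell of $V$, playing $u_v$ in $v$ almost surely stays in $V$ and satisfies $\mathit{Parity}$. This holds both in the game and in $\mathfrak S_\sigma$.*

*Proof.* By condition 1, the path almost surely stays in $V$, and $j_v$ is eventually equal to a constant $j$ along it. From then on, no priority exceeds $j$.

At every visit to $v$, each $w\in\underline F(v,u_v)$ is the next cell with conditional probability bounded away from zero. This is true in the game and in the system. By the conditional Borel–Cantelli lemma, the set of cells visited infinitely often is almost surely closed under these transitions. Take a cell of this set with the least $n_v$. By condition 2, its priority is $j$, which is even. ∎

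Given a support model $M$, we attach three Borel functions to the states $s\in W_\ell(M)$.

- The *layer* of $s$ is the least $j$ with $s\in W_j(M)$.
- Its *rank* is the least $n$ with $s\in X_n$, where the $X_n$ are the approximants for $W_j(M)$.
- Its *witness* is the first input, in a fixed order, that puts $s$ into the second or third term of $H_j(W_j(M),X_{n-1})$.

Then $c(s)\le j$, and the witness $u$ satisfies
$$\lambda(O(s,u)\setminus W_j(M))=0,\qquad\text{and}\qquad c(s)=j\ \text{ or }\ \lambda(I(s,u)\cap X_{n-1})>0.\tag{7}$$
Every state of $X_{n-1}$ has a lexicographically smaller pair of layer and rank than $s$.

*Proof of (b).* For $M=M^-(\Xi,\sigma)$, the three functions are constant on cells. By (1) and (7), they satisfy the hypotheses of Lemma 5.4 on the cells of $\widehat W(\Xi)$. Hence $\widehat W(\Xi)\subseteq\mathsf{Win}(\Xi)$, and the witnesses form a winning policy on $\widehat W(\Xi)$. The second inclusion is Theorem 4.1. ∎

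*Proof of (a).* Take $M=M(a_*,\sigma)$. By Lemma 5.3, $W_\ell(M)=W_\ell(\sigma,\sigma)$ and only finitely many ranks occur. Choose a grid with $Lh\le\sigma-a_*$. Subdivide its cells by membership in $W_\ell(M)$, and inside that set by layer, rank and witness. This gives a finite Borel partition $\Xi$. We check the hypotheses of Lemma 5.4 for the tight maps.

Let $v$ be a cell with layer $j$, rank $n$ and witness $u$. By (7), a cell reached from $v$ with positive probability under $u$ meets $W_j(M)$, and hence lies in it. This is condition 1.

If $c(v)\ne j$, fix $s\in v$. By (7), some cell $w$ with a smaller pair of layer and rank meets $R_{a_*}(s,u)$ in positive volume. By (R2), this fixed intersection lies in $R_\sigma(s',u)$ for every $s'\in v$. So $w\in\underline F(v,u)$ by (R3). This is condition 2.

Lemma 5.4, Theorem 4.1 and Lemma 5.2 now give
$$W_\ell(\sigma,\sigma)\subseteq\mathsf{Win}(\Xi)\subseteq W^{\max}_\sigma\subseteq W_\ell(\sigma,\sigma),\tag{8}$$
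so all these sets are equal. The witnesses, with an arbitrary fixed input elsewhere, define a stationary policy $\rho^*$. From every state of $W_\sigma^{\max}$, it almost surely wins and stays in $W_\sigma^{\max}$. ∎

**Step 5: The rate on grids.** For every even $j$ and rational $q>0$, define
$$g_{j,q}(b)=\lambda(W_j(q,b)),\qquad b\in\mathbb R.$$
By Lemma 5.1, these functions are nonincreasing. Call $\sigma$ *good* if all of them are differentiable at $\sigma$. There are countably many functions, so almost every $\sigma$ is good by Lebesgue's theorem.

*Proof of (c).* Let $\sigma$ be good, and choose a rational $q\in(a_*,\sigma)$. By Lemma 5.3 and (8), $W^{\max}_\sigma=W_\ell(q,\sigma)$. If $3Lh\le\sigma-q$, then (3) with $a=\sigma$ and Lemma 5.1 give
$$W_\ell(q,\sigma+3Lh)\subseteq\widehat W(\Xi_h)\subseteq W_\ell(q,\sigma).$$
Therefore
$$\mathrm{err}_\sigma(\widehat W(\Xi_h))\le g_{\ell,q}(\sigma)-g_{\ell,q}(\sigma+3Lh)=O(h).$$
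The finitely many coarser grids are covered by enlarging the constant. ∎

**Step 6: The rate of Algorithm 1.**

*Proof of (d).* Let $\sigma$ be good. Fix $i$ with $a:=a_i>a_*$, and choose rationals $q,q'$ with
$$a_*<q<a<q'<\sigma.$$
None of these choices depends on $N$. Consider run $i$ without its budget. Let $\Xi^k$ be its partition after $k$ rounds of splitting, and put
$$M_k^\pm=M^\pm(\Xi^k,a),\qquad U_k=\bigcup_j\big(W_j(M_k^+)\setminus W_j(M_k^-)\big).$$

By (3), Lemma 5.1 and Lemma 5.3,
$$W_j(M_k^-)\subseteq W_j(a,\sigma)=W_j(\sigma,\sigma)\subseteq W_j(M_k^+).\tag{9}$$
By (4) and Lemma 5.1, $U_{k+1}\subseteq U_k$. All cells of $U_k$ are split in the next round. By induction, every cell of $\Xi^k$ in $U_k$ therefore has width $t=2^{-k}$.

*Volume of the undecided cells.* Let $k$ be so large that $3Lt\le\min(a-q,\,q'-a)$. Put
$$M^\flat=M(q,\sigma+3Lt),\qquad M^\sharp=M(q',\sigma-3Lt).$$
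Everywhere we have $M^\flat\le M(a,\sigma)\le M^\sharp$. By Lemma 5.1 and (9), for every $j$ the two sets
$$W_j(M^\flat)\setminus W_j(M_k^-)\qquad\text{and}\qquad W_j(M_k^+)\setminus W_j(M^\sharp)$$
lie in $U_k$. The cells there have width $t$, so (3) gives $M^\flat\le M_k^-$ and $M_k^+\le M^\sharp$ on $U_k$. Lemma 5.1 requires nothing on the other, possibly much wider, cells. It yields
$$W_j(M^\flat)\subseteq W_j(M_k^-)\subseteq W_j(M_k^+)\subseteq W_j(M^\sharp).$$

By Lemma 5.3, $g_{j,q}(\sigma)=g_{j,q'}(\sigma)$. Both functions are differentiable at $\sigma$, so
$$\lambda(U_k)\le\sum_j\big(g_{j,q'}(\sigma-3Lt)-g_{j,q}(\sigma+3Lt)\big)\le C_12^{-k}.\tag{10}$$
After enlarging $C_1$, the bound $\lambda(U_k)\le C_12^{-k}$ holds for all $k$.

*Number of cells.* By (10), at most $C_12^{k(d-1)}$ cells of $U_k$ are whole cubes. Every other cell of $U_k$ comes from a cube that meets several pieces. By regularity there are $O(2^{k(d-1)})$ such cells. Summing over the rounds, the number of cells created up to and including $\Xi^k$ is at most
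$$C_22^{k(d-1)}\quad(d\ge2),\qquad C_2(k+1)\quad(d=1).$$

*The budget.* For large $N$, run $i$ is performed. Let $k$ be the largest integer for which the bound above is at most $2^{-i}N$. The run then either reaches $\Xi^k$, or stops earlier with no undecided cell. In the latter case, its final partition equals $\Xi^k$.

In both cases $\Xi^{(N)}$ is obtained from $\Xi^k$ by splits. By (4) and $a<\sigma$, we have $M_k^-\le M^-(\Xi^{(N)},\sigma)$ everywhere. Lemma 5.1 and (8)–(10) give
$$\mathrm{err}_\sigma\big(\widehat W(\Xi^{(N)})\big)\le\lambda(U_k)\le C_12^{-k}.$$
By the choice of $k$, this is $O(N^{-1/(d-1)})$ for $d\ge2$, and exponentially small in $N$ for $d=1$. Small $N$ are covered by enlarging $C$. This completes the proof of Theorem 4.2. ∎

*Proof of Corollary 4.3.* Write $W=W_\sigma^{\max}$, and let $\rho$ be stationary. By Lemma 5.2, (8) and $A\subseteq W$, both $P_s^\rho(\mathit{Parity})$ and $P_s^\rho(\lozenge A)$ are at most $P_s^\rho(\lozenge W)$.

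Let $\rho'$ be the stationary policy equal to $\rho^*$ on $W$ and to $\rho$ elsewhere. It reaches $W$ with the same probability as $\rho$. Afterwards it almost surely stays in $W$ and wins. For every $s'\in W$,
$$\lambda\big(R_\sigma(s',\rho^*(s'))\cap A\big)\ge\gamma\sigma^d-\mathrm{err}_\sigma(A)>0.$$
By (R3), each step from $W$ enters $A$ with probability bounded away from zero. So $\rho'$ also reaches $A$ almost surely after reaching $W$.

Both sides of the claimed identity therefore equal $\sup_\rho P_s^\rho(\lozenge W)$. The last assertion follows from Theorem 4.2(b) and (c). ∎

## 6. Examples and Lower Bounds

In this section $G$ is the identity and the noise is uniform on $D=(-1,1)^d$.

**Theorem 6.1.** *For every $d\ge2$ there is a system satisfying Assumption 2.1, with one input and three box-shaped pieces, for which every $\sigma\in(0,\bar\sigma)$ admits $\kappa>0$ with the following properties.*

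1. *Every union of $N$ axis-parallel boxes contained in $W_\sigma^{\max}$ has error at least $\kappa N^{-1/(d-1)}$.*
2. *Every union of cells of $\Xi_h$ contained in $W_\sigma^{\max}$ has error at least $\kappa h$.*
3. *Consider a deterministic procedure that is given all data except $f$, is told that $f$ is $\frac14$-Lipschitz on each piece, and evaluates $f$ at no more than $N$ states. If it returns a measurable subset of the maximal winning region for every such $f$, then on this system its error is at least $\kappa N^{-1/(d-1)}$.*

*Proof.* Let $\bar\sigma=1/32$ and $f_2=\dots=f_d=1/2$. Write $\bar s$ for the mean of the coordinates of $s$. Let $\beta$ be this mean at the centre of the box $J=\{s_1\ge1/2\}$. Define the system as follows.

| Piece | Priority | $f_1(s)$ |
|---|---|---|
| $s_1<1/4$ | 2 | $1/8$ |
| $1/4\le s_1<1/2$ | 1 | $3/8$ |
| $J$ | 1 | $1/4+(\bar s-\beta)/8$ |

The first two pieces are absorbing, and from $J$ the system enters one of them in one step. Hence
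$$W_\sigma^{\max}\cap J=\{s\in J:\bar s\le\beta-8\sigma\}.$$
On $J$, the difference $\bar s-\beta$ takes all values in $(-3/8,3/8)$. Since $8\sigma<1/4$, the bounding hyperplane meets the interior of $J$. So there is $\kappa_1>0$ such that for $0<t\le1$ the slab
$$S_t=\{s\in J:\beta-8\sigma-t\le\bar s\le\beta-8\sigma\}$$
has volume at least $\kappa_1t$.

Choose $\kappa_2\in(0,1]$ with $d^d\kappa_2^{d-1}\le\kappa_1/2$, and put $t=\kappa_2N^{-1/(d-1)}$. Then $N(dt)^d\le\kappa_1t/2$. So any set that covers at most volume $N(dt)^d$ of $S_t$ has error at least $\kappa_1t/2$.

For statement 1, intersect each box with $J$, and let $y$ be the upper corner of a nonempty intersection. Then $\bar y\le\beta-8\sigma$. A point $s$ of the box in $S_t$ satisfies $s\le y$ coordinatewise and $\sum_i(y_i-s_i)\le dt$. So each box covers at most volume $(dt)^d$ of $S_t$.

For statement 2, at most $C_3h^{1-d}$ grid cells meet $S_h$, for some $C_3\ge1$. Apply the preceding argument to these cells with $N=\lceil C_3h^{1-d}\rceil$. The resulting $t$ is at most $h$ and at least a constant multiple of $h$.

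For statement 3, let $Z$ be the set of states queried on $f$. We may assume that it is nonempty. Obtain $\tilde f$ by adding $\operatorname{dist}(s,Z)/8$ to $f_1$ on $J$. This map is $\frac14$-Lipschitz on each piece and agrees with $f$ on $Z$, so the procedure returns the same set for it.

Under $\tilde f$, the system still leaves $J$ in one step. A state $s\in J$ is now winning only if $\bar s+\operatorname{dist}(s,Z)\le\beta-8\sigma$. The returned set therefore meets $S_t$ only within distance $t$ of $Z$. It covers at most volume $N(2t)^d\le N(dt)^d$ of $S_t$. ∎

The next example shows that "almost every" cannot be replaced by "every" in Theorem 4.2(c) and (d).

**Example 6.2.** Let $d=1$ and $\bar\sigma=1/8$, with one input. The piece $[3/4,1)$ has priority 1 and $f=7/8$, so it is absorbing and losing. The piece $[0,3/4)$ has priority 2 and
$$f(s)=\tfrac12+2\max\{0,\,s-\tfrac35\}.$$
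Take $\sigma=1/10$. From $s\le3/5$, the next state is uniform on $(2/5,3/5)$, so these states win. From $s=3/5+x<3/4$ with $x>0$, the next state exceeds $3/5+3x/2$ with positive probability. Repeating this reaches the losing piece. Thus $W^{\max}_\sigma=[0,3/5]$.

In any dyadic partition, $3/5$ is an interior point of its cell $w$. By Theorem 4.1, $w$ is not winning in the game. But $w\in\overline F(v,u)$ for every cell $v\subseteq[0,3/5]$, so Player 1 can move to $w$ with positive probability. Hence $\mathsf{Win}(\Xi)=\emptyset$ for every dyadic partition.

The last example explains both our benchmark and the use of inner radii below $\sigma$ in Algorithm 1.

**Example 6.3.** Let $d=1$ and $\bar\sigma=1/8$. The pieces $[1/2,3/4)$ and $[3/4,1)$ have priorities 1 and 2, and $f$ maps each to its midpoint. The piece $[0,1/2)$ has priority 1. There $f(s,\mathsf{wait})=1/4$, and $f(s,\mathsf{go})$ is $s+1/2$ clipped to $[5/8,7/8]$.

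The input $\mathsf{go}$ is free of risk exactly when $s\ge1/4+\sigma$. Waiting brings the state arbitrarily close to this threshold, but never to it. So at every noise level,
$$W_\sigma^{\max}=[1/4+\sigma,1/2)\cup[3/4,1),$$
and no policy wins almost surely from $[0,1/4+\sigma)$. Yet $\mathsf{Val}_\sigma=1$ there, because waiting until $s>1/4+\sigma-\eta$ loses with probability at most $\eta/(2\sigma)$.

In $M^+(\Xi,\sigma)$, the inner set of $\mathsf{wait}$ extends beyond the threshold, while its outer set stays in $[0,1/2)$. This model therefore declares all of $[0,1/2)$ winning on every dyadic partition. Refinement with $a=\sigma$ would keep splitting every cell of $[0,1/4+\sigma)$.

## 7. Conclusions

For piecewise Lipschitz systems with nondegenerate bounded noise, we have strengthened the soundness theorem for 2½-player abstractions by a converse at every noise level and by convergence rates at almost every level. The rates are optimal for $d\ge2$. At almost every level, a finite grid already makes the two-step bound on the satisfaction probability exact for stationary policies.

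The results have limits. The constants, and the grid width at which the probability becomes exact, are not given explicitly. The benchmark excludes policies with unbounded memory. The proof of Lemma 5.3 also uses that the support of every transition has positive volume, so noise acting on only some coordinates requires a different argument.
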